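\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Re-entrant edges, polycubes and the Douglas--Rachford
algorithm in three space variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
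\maketitle

\begin{abstract}
\noindent
The 1956 paper of Douglas and Rachford contains two algorithms. The one
for two space variables solves the discrete Poisson equation on every
region. We ask on which regions the one for three space variables does so,
and we answer this question for finite unions of lattice cubes.

The answer is geometric. If no re-entrant edge in the first sweep
direction meets one in the last, then the algorithm converges for mesh
width $h$ and all step sizes $\tau\le c/\log^2(1/h)$, even when no two of
the three operators commute. The logarithm cannot be removed. If two such
edges do meet, then in the same range the spectral radius grows like
$(\tau/h^2)^\alpha$, where $\alpha$ is $1/2$, $1/4$ or $1/6$. We determine
the exponent and the leading constant for every polycube.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \PP\text{ is a polycube},\ }
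\]
that is, a nonempty finite set of cubes $a+[0,1]^3$ with $a\in\ZZ^3$.
To place a grid on $\PP$, split $\ZZ$, for each $i\in\{1,2,3\}$, into
consecutive intervals $(I_i(n))_{n\in\ZZ}$, each having between $m$ and
$2m$ points. Let $\Omega\subseteq\ZZ^3$ be the union of the \emph{cells}
$I_1(a_1)\times I_2(a_2)\times I_3(a_3)$ that correspond to the cubes of
$\PP$. Functions on $\Omega$ are extended by zero. For $r>0$, set
\[
(A_iy)(k)=r\big(2y(k)-y(k+e_i)-y(k-e_i)\big)\quad(k\in\Omega),
\qquad J_i=(\Id+A_i)^{-1},
\]
and $A=A_1+A_2+A_3$. The discrete Dirichlet problem is to
\begin{equation}\label{e:prob}
\text{find $y\in\ell^2(\Omega)$ such that $Ay=b$.}
\end{equation}
The three-variable algorithm of Douglas and Rachford \cite{DR} iterates
\begin{equation}\label{e:T}
T\colon y\mapsto y-\omega J_3J_2J_1(Ay-b)
\end{equation}
with $\omega=1$ (see the Appendix). Here $r=\tau/h^2$, where
$h\approx1/m$ is the mesh width and $\tau$ is the step size.

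Bauschke, Lukens and Moursi \cite{BLM} returned to the affine setting of
\cite{DR}. They identify the two-variable scheme with the algorithm of
Lions and Mercier \cite{LM}, and prove strong convergence for any two
maximally monotone affine relations whose sum has a zero. In the plane,
then, the shape of the region is irrelevant. This leads to our question:
\emph{on which regions does the other algorithm of \cite{DR} converge?}

The classical analysis of \eqref{e:T} and its relatives
\cite{DR,D62,Hun} diagonalizes the $A_i$ simultaneously. Birkhoff and
Varga \cite{BV} pointed out that this essentially requires a rectangular
region. Noncommuting operators have been treated under restrictions on the
parameter \cite{DKV}, and the scheme has been modified to obtain stability
in more general geometries \cite{AKM,TFM}. For related schemes on
irregular regions, \cite{ZHY} supports unconditional stability by Fourier
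analysis and experiments. It is also known that two-operator methods may
fail for three operators; \cite{CHYY} shows this for ADMM, which is a
different iteration. We know of no earlier geometric criterion for
\eqref{e:T}.

Call a unit edge \emph{re-entrant} if exactly three of the four cubes
around it belong to $\PP$. Call a vertex \emph{critical} if it is an
endpoint both of a re-entrant edge parallel to $e_1$ and of one parallel
to $e_3$. Our main result (Theorem~\ref{t:main}) is a dichotomy in the range
\begin{equation}\label{e:range}
m\ge K_0\sqrt r\,\log(2+r),
\end{equation}
which contains all step sizes $\tau\le c/\log^2(1/h)$. Without a critical
vertex, the algorithm \emph{converges} throughout this range. With one,
its spectral radius is \emph{asymptotic to an explicit multiple of
$r^{1/2}$, $r^{1/4}$ or $r^{1/6}$}.

Section~\ref{s:aux} contains the tools. Convergence is proved in
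Section~\ref{s:conv}, using exponential weights in the manner of Combes
and Thomas \cite{CT} and the IMS localization formula \cite{CFKS}.
Section~\ref{s:large} locates large eigenvalues by a Birman--Schwinger
type reduction. The main theorem is derived in Section~\ref{s:main}.
Section~\ref{s:ex} gives examples, one of which shows that \eqref{e:range}
is optimal up to the value of $K_0$.

All spaces are complex, $\rho$ is the spectral radius, distances in
$\ZZ^3$ are taken in the maximum norm, and $1_Q$ is multiplication by the
indicator function of $Q$. We write
\[
M=(\Id+A_1)(\Id+A_2)(\Id+A_3),\qquad N=M^{-1}A,\qquad L=\Id-\omega N.
\]
The letter $K$ denotes positive constants depending only on $\PP$ and
$\omega$. Unless stated otherwise, $r\ge1/8$ and $m\ge\sqrt r$. A number
or operator is \emph{negligible} if its norm is at most
$Km^Ke^{-m/(K\sqrt r)}$. This property survives multiplication by powers
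of $m$ and $r$. Under \eqref{e:range}, a negligible quantity is smaller
than any prescribed negative power of $2+r$ once $K_0$ is large enough.

\section{Auxiliary results}\label{s:aux}

\begin{fact}
Let $y_*$ solve \eqref{e:prob}. If $\rho(L)<1$, then $T^ny\to y_*$
linearly for every $y$. If $\rho(L)>1$, then $(T^ny)_n$ is unbounded for
every $y$ outside a proper affine subspace.
\end{fact}
\begin{proof}
We have $T^ny=y_*+L^n(y-y_*)$; see \cite[Section~3]{BLM}.
\end{proof}

Each $J_i$ acts separately on the maximal segments of $\Omega$ parallel to
$e_i$, as the inverse of a tridiagonal Toeplitz matrix. Define $\theta>0$
by $\cosh\theta=1+1/(2r)$, and set
\[
q=e^{-\theta},\qquad g=\frac1{2r\sinh\theta}=\frac1{\sqrt{1+4r}},\qquad
\phi(k)=\sqrt g\,q^{k-1/2}\ \ (k\ge1),\qquad \Pi=\phi\phi^*.
\]
Both $\theta$ and $g$ are comparable to $r^{-1/2}$.

\begin{fact}\label{f:green}
The one-dimensional resolvent has the following properties.
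\begin{enumerate}[(i)]
\item Its kernel is $gq^{|k-l|}$ on $\ZZ$ and
$j(k,l)=g(q^{|k-l|}-q^{k+l})$ on $\{1,2,\dots\}$. On $\{1,\dots,n\}$ it is
the symmetric kernel
\begin{equation}\label{e:jn}
j_n(k,l)=2g\,\frac{\sinh(k\theta)\sinh((n+1-l)\theta)}{\sinh((n+1)\theta)}
\qquad(0\le k\le l\le n+1).
\end{equation}
\item On any interval, the kernel lies between $0$ and $gq^{|k-l|}$. It
differs from the latter by at most $gq^d$ if $k$ or $l$ has distance $d$
from the complement of the interval.
\item As $r\to\infty$, $\norm\phi^2\to1/4$ and $\innp{j\phi,\phi}\to1/16$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): Substitute (compare \cite[Section~6]{BLM}). (ii): Use the maximum
principle. (iii): Substitution gives $(j\phi)(k)=gk\phi(k)$. Summing the
series, $\norm\phi^2=q/(1+q)^2$ and $\innp{j\phi,\phi}=q/(1+q)^4$.
\end{proof}

Consider the unit squares of $\ZZ^3$ that are orthogonal to $e_i$ and have
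exactly three corners in $\Omega$. Let $\Lambda_i\subseteq\Omega$ be the
set of these corners. It runs along the re-entrant edges parallel to $e_i$.

\begin{lemma}\label{l:comm}
Let $\Omega$ be any subset of $\ZZ^3$ and let $y\in\ell^2(\Omega)$. Then
$\norm{(A_2A_3-A_3A_2)y}\le Kr^2\norm{1_{\Lambda_1}y}$, and
$\innp{(\Id+A_2+A_3)y,A_2A_3y}$ is within
$Kr^3\norm y\norm{1_{\Lambda_1}y}$ of a nonnegative number.
\end{lemma}
\begin{proof}
An entry of the commutator can be nonzero only between opposite corners
of a square for which exactly one of the two connecting paths lies in
$\Omega$. This proves the first claim. Next,
\[
\innp{A_2y,A_3y}=r^2\sum_{\text{squares}}\ \sum_{\text{corners }k\in\Omega}
(y(k)-y(k'))\overline{(y(k)-y(k''))},
\]
where $k',k''$ are the neighbours of $k$ in the square in directions
$2,3$. A square with four corners in $\Omega$ contributes the squared
modulus of a mixed difference. One with two adjacent corners $k,l$
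contributes $|y(k)-y(l)|^2$, and an isolated corner contributes
$|y(k)|^2$. The remaining squares involve only $1_{\Lambda_1}y$. Finally,
$\innp{A_3y,A_2A_3y}\ge0$ and $\innp{A_2y,A_3A_2y}\ge0$. Now use the
first claim.
\end{proof}

We shall work with the energy
\begin{equation}\label{e:E}
\EE(y)=\sum_{i=1}^3\innp{y-J_iy,y}
=\sum_{i=1}^3\min_u\big(\norm{y-u}^2+\innp{A_iu,u}\big)\le3\norm y^2.
\end{equation}

\begin{lemma}\label{l:poin}
We have $r\norm y^2\le Km^2\EE(y)$. If $\sqrt r\le d\le m/4$, then
$r\norm{1_{\{\dist(\cdot,\Lambda_1)\le d\}}y}^2\le Kd^2\EE(y)$.
\end{lemma}
\begin{proof}
Let $p\ge\sqrt r$ be an integer. Comparing $y$ with the minimizers in
\eqref{e:E} gives
\[
r\norm{y-y(\cdot+pe)}^2\le Kp^2\EE(y)\qquad(e\in\{-1,0,1\}^3).
\]
For the first claim, take $p$ just larger than the diameter of $\Omega$.
For the second, take $p=\lfloor d\rfloor+1$. Every point in question is
within distance $p$ of a cell outside $\Omega$, so one of the $27$
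translations moves it into that cell, where $y=0$.
\end{proof}

An operator $G$ has \emph{short range} if
$\norm{1_QG1_{Q'}}\le Ke^{-\dist(Q,Q')/(K\sqrt r)}$ for all boxes $Q,Q'$.
Each $J_i$ has short range, by Fact~\ref{f:green}(ii) and Schur's test.

\begin{lemma}\label{l:ims}
Let $n\ge1$ and suppose that $2^{-n-2}m\ge\sqrt r$. There are real
functions with $\chi_1^2+\chi_3^2=1$ such that $\chi_1=0$ where
$\dist(\cdot,\Lambda_1)\le2^{-n-2}m$, $\chi_3=0$ where
$\dist(\cdot,\Lambda_1)\ge m/4$, and every $G$ of short range satisfies
\[
\Big|\innp{Gy,y}-\sum_{i=1,3}\innp{G\chi_iy,\chi_iy}\Big|\le\frac Kn\,\EE(y),
\]
with $K$ independent of $n$.
\end{lemma}
\begin{proof}
Let $\sigma$ be $\dist(\cdot,\Lambda_1)$ truncated to $[2^{-n-2}m,m/4]$.
Let $\chi_1$ and $\chi_3$ be the sine and cosine of
$\frac\pi{2n}\log_2(2^{n+2}\sigma/m)$. Then
$G-\sum_i\chi_iG\chi_i=\frac12\sum_i[\chi_i,[\chi_i,G]]$.

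Tile $\ZZ^3$ by cubes of side $\lceil\sqrt r\rceil$. For two tiles, put
$t=1+\dist(Q,Q')/\sqrt r$. Since $\sigma$ is $1$-Lipschitz and
$\sigma\ge\sqrt r$, on $Q\cup Q'$ we have $\max\sigma\le Kt\min\sigma$,
and $\chi_i$ oscillates there by at most $Kt\sqrt r/(n\min\sigma)$.
Subtracting a constant from $\chi_i$ does not change the commutator. Hence
\[
|\innp{[\chi_i,[\chi_i,G]]y,y}|
\le\frac{Kr}{n^2}\sum_{Q,Q'}t^4e^{-t/K}
\norm{1_Qy/\sigma}\norm{1_{Q'}y/\sigma}
\le\frac{Kr}{n^2}\norm{y/\sigma}^2 .
\]
Applying Lemma~\ref{l:poin} on each of the $n+1$ dyadic ranges of $\sigma$
gives $r\norm{y/\sigma}^2\le Kn\EE(y)$.
\end{proof}

For a vertex $v$ of a cube of $\PP$, let $U_v$ be the union of the eight
cells at $v$. The \emph{cone} $\Omega_v$ is the union of lattice octants
at $v$ that agrees with $\Omega$ on $U_v$. The vertex is noncritical
exactly when $\Omega_v$ has $\Lambda_1=\varnothing$ or
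$\Lambda_3=\varnothing$.

\section{Convergence without critical vertices}\label{s:conv}

The number $1+\omega s$ is an eigenvalue of $L$ if and only if $A+sM$ is
singular, and then $0<|s|\le\norm N\le12r$. We must exclude this when
$|1+\omega s|\ge1$. Accordingly, in this section
\[
\boxed{\ 0<\omega<2,\quad\kappa=1-\omega/2,\quad0<|s|\le12r,\quad
\re s\ge-(1-\kappa)|s|^2.\ }
\]
Set
\[
Y=\Id+\kappa^{-1}(A+sM),\qquad B=A_2+A_3,\qquad C=(\Id+A_2)(\Id+A_3).
\]
Passing to $Y^*$ replaces $s$ by $\bar s$ and interchanges the directions
$1$ and $3$. We will show that $\Id-Y^{-1}$ is essentially monotone away
from $\Lambda_1$. Since monotonicity is invariant under adjoints, the same
then holds away from $\Lambda_3$, and the two estimates can be glued.

\begin{lemma}\label{l:energy}
Let $x=Yy$. Then
$\re\innp{x-y,x}\ge\frac18\EE(x)-Kr^5\norm y\norm{1_{\Lambda_1}y}$.
\end{lemma}
\begin{proof}
We suppress errors of the stated size. By Lemma~\ref{l:comm} and
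$C=\Id+B+A_2A_3$, the number $\innp{(\Id+B)y,Cy}$ lies in
$[0,\norm{Cy}^2]$. With $z=sCy$, it follows that
$\re\innp{(\Id+B)y,z}\ge-(1-\kappa)\norm z^2$. Put $u=y+z$ and
$f=(A+sM)y=A_1u+By+z$. Then
\[
\re\innp{f,u}\ge\innp{A_1u,u}+\innp{By,y}+\kappa\norm z^2.
\]
Subtract $\re\innp{f,z}\le\norm f^2/(2\kappa)+\kappa\norm z^2/2$ and use
\eqref{e:E} to get
$\re\innp{f,y}+\norm f^2/(2\kappa)\ge\kappa\EE(y)/2$.
As $x=y+f/\kappa$, this says that $\norm x^2\ge\norm y^2+\EE(y)$. Therefore
\[
2\re\innp{x-y,x}=\norm x^2-\norm y^2+\norm{x-y}^2
\ge\EE(y)+\norm{x-y}^2\ge\tfrac14\EE(x).
\]
The last step uses $\EE(x)^{1/2}\le\EE(y)^{1/2}+\sqrt3\norm{x-y}$.
\end{proof}

\begin{lemma}\label{l:CT}
On the cone of a noncritical vertex, $Y$ is invertible and $Y^{-1}$ has
short range, uniformly in $r$ and $s$.
\end{lemma}
\begin{proof}
Taking adjoints if necessary, assume that $\Lambda_1=\varnothing$. Then
$A_2$ and $A_3$ commute, and we treat their functions as scalars. Set
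\[
R=(1+sC)^{-1},\qquad H=1+(B-1+\kappa)R,\qquad\text{so that}\qquad
\kappa Y=(A_1+H)R^{-1}.
\]
Since $C\ge1$, we have $|1+sC|\ge|s|C+\re s/|s|\ge\kappa|s|C$, and also
$|1+sC|\ge1-|s|C$. Thus $|R|\le K/(1+|s|C)$. From
$1+\kappa+B\le(1+\kappa)C$ we obtain
\[
|1+sC|^2\re H=\kappa+B+|s|^2C^2+(\re s)C(1+\kappa+B)
\ge\kappa+\kappa^2|s|^2C^2,
\]
whence $\re H\ge\kappa^2/2$. Moreover, $\im H$ differs by a bounded term
from $B\im R$, whose sign depends only on $s$. So
$1+B|R|\le K\re H\pm\im H$ with a fixed sign, and
\begin{equation}\label{e:coer}
\norm u_*^2:=\innp{(\Id+A_1+B|R|)u,u}\le K|\innp{(A_1+H)u,u}|.
\end{equation}
By the Lax--Milgram lemma, $Y^{-1}=\kappa R(A_1+H)^{-1}$ exists.

Let $\psi$ be a bounded real function of the single coordinate $k_i$, with
Lipschitz constant $\delta/\sqrt r$, where $\delta\le1$. Write
$Z^\psi=e^\psi Ze^{-\psi}$. This conjugation fixes $A_l$ for $l\ne i$, and
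it changes $\sqrt r$ times the $i$th forward difference by an operator of
norm at most $K\delta$. Consequently,
\[
A_i^\psi-A_i=(\Id+A_i)^{1/2}V(\Id+A_i)^{1/2},\qquad\norm V\le K\delta.
\]
We claim that, for small $\delta$,
\begin{equation}\label{e:pert}
\norm{R^\psi}\le K,\qquad
|\innp{((A_1+H)^\psi-(A_1+H))u,u}|\le K\delta\norm u_*^2.
\end{equation}
This is clear for $i=1$. Let $i=2$; the case $i=3$ is symmetric. Then $V$
commutes with $A_3$ and $C^\psi=C+C^{1/2}VC^{1/2}$. Hence
\[
R^\psi-R=-sRC^{1/2}V'C^{1/2}R,\qquad V'=V(\Id+sCRV)^{-1},\qquad
\norm{V'}\le K\delta,
\]
which bounds $R^\psi$. Put $a=J_3-s(A_3-2+\kappa)$. This is a function of
$A_3$, so it commutes with $V'$ and $\psi$. Since $H=1+(J_3-aR)/s$, we get
\[
H^\psi-H=aRC^{1/2}V'C^{1/2}R.
\]
Now \eqref{e:pert} follows from
$|a|C|R|^2\le(1+A_2)|R|^2+(2+A_3)|s|C|R|^2\le K(1+B|R|)$.

Fix $\delta$ so small that \eqref{e:coer} persists for $(A_1+H)^\psi$.
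Then $\norm{(Y^{-1})^\psi}\le K$. Two boxes at distance $d$ are separated
by $d$ in some coordinate. Taking $\psi$ linear across this gap and
constant on either side completes the proof.
\end{proof}

\begin{theorem}\label{t:conv}
Suppose that $\PP$ has no critical vertex. Then there exists $K_0$ such
that $\rho(L)<1$ for all $r>0$ and $m$ satisfying \eqref{e:range}.
\end{theorem}
\begin{proof}
Suppose that $(A+sM)y=0$ with $y\ne0$ and $s$ as above. If $r\le1/8$, then
$\norm{M-\Id-A}\le48r^2+64r^3<1$. Thus $\re\innp{My,y}>\innp{Ay,y}$, which
gives $\re(1/s)<-1$, a contradiction. So let $r\ge1/8$.

Partition $\Omega$ into sets $W_v\subseteq U_v$ by halving each cell in
every direction and assigning each piece to its vertex. Let $Y_v$ be the
operator $Y$ on the cone $\Omega_v$. By Lemma~\ref{l:CT},
$G_0=\sum_v1_{U_v}Y_v^{-1}1_{W_v}$ has short range. In
\[
YG_0-\Id=\sum_v(Y1_{U_v}-1_{U_v}Y_v)Y_v^{-1}1_{W_v},
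\]
the factor in parentheses has norm at most $Kr^4$ and involves only values
within distance $3$ of the boundary of $U_v$. The sum is therefore
negligible. For large $K_0$, it follows that $G=Y^{-1}$ exists and that
$G-G_0$ is negligible.

Fix $n$, to be chosen below, and take $\chi_1,\chi_3$ from
Lemma~\ref{l:ims}. The constants in negligible terms may now depend on
$n$. There is no critical vertex, so $\dist(\Lambda_1,\Lambda_3)\ge m-1$.
Hence $1_{\Lambda_1}G\chi_1$ and $1_{\Lambda_3}G^*\chi_3$ are negligible.
Applying Lemma~\ref{l:energy} to $Y$ and to $Y^*$ gives
\[
\re\innp{(\Id-G)\chi_iy,\chi_iy}\ge\tfrac18\EE(\chi_iy)-\eta\norm y^2
\qquad(i=1,3),
\]
with $\eta$ negligible. Add these inequalities, apply Lemma~\ref{l:ims} to
$G_0,J_1,J_2,J_3$, and bound $\norm y^2$ by Lemma~\ref{l:poin}. Since
$Gy=y$, we obtain
\[
0=\re\innp{y-Gy,y}\ge\big(\tfrac18-\tfrac Kn-\eta'\big)\EE(y),
\]
where $\eta'$ is negligible and $K$ is independent of $n$. Choosing first
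$n$ and then $K_0$ large makes the right side positive, which is absurd.
\end{proof}

\section{Large eigenvalues}\label{s:large}

In this section
\[
\boxed{\ \ell^2(\Omega)\text{ carries the inner product }
[w,w']=\innp{(\Id+A_2)w,w'},\ }
\]
with norm $|\cdot|$. Operator norms and the adjoint $\dagger$ refer to
this inner product, while $*$ remains the usual adjoint.

Slice $\Omega$ at the levels $k_2=t$. Write $\Sigma_t\subseteq\ZZ^2$ for
the slice, and $w_t$ for the restriction of $w$ to it. For $i=1,3$, let
$J_i^t$ be the action of $J_i$ on the slice, extended by zero. Set
$E_t=1_{\Sigma_t\cap\Sigma_{t+1}}$ and
$\II=\{t:\Sigma_t\ne\Sigma_{t+1}\}$, a set of at most $K$ levels. Define
operators with values in $\ell^2(\II\times\ZZ^2)$ by
\[
(\Theta w)_t=\sqrt r(w_{t+1}-w_t),\qquad(\Gamma w)_t=\sqrt rE_tw_t,\qquad
(\Delta_if)_t=(J_i^t-J_i^{t+1})E_tf_t .
\]
The operator $N$ is similar to $\tilde N=J_2J_1AJ_3$, and
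$J_1AJ_3=J_1+J_3-2J_1J_3+J_1A_2J_3$. Summation by parts in $t$ gives
\begin{equation}\label{e:split}
\tilde N=S+(\Theta J_1)^\dagger\Theta J_3,
\end{equation}
where
\begin{equation}\label{e:S}
[Sw,w']=\innp{(J_1+J_3-2J_1J_3)w,w'}
+r\sum_{t\notin\II}\innp{J_1^tJ_3^t(w_{t+1}-w_t),w'_{t+1}-w'_t}.
\end{equation}
Finally, put
\[
D_n=r^{-1/2}\Delta_3\Gamma S^{n-1}\Gamma^\dagger\Delta_1^*\qquad(n\ge1).
\]

\begin{lemma}\label{l:BS}
We have $\norm S\le1$ and $\norm{D_n}\le K$ for all $n$. A number $\nu$
with $|\nu|\ge2$ is an eigenvalue of $N$ if and only if
$\det(\Id-F(\nu))=0$, where
$F(\nu)=\Theta J_3(\nu-S)^{-1}(\Theta J_1)^\dagger$. Moreover,
\begin{equation}\label{e:F}
\Big\|F(\nu)-\sqrt r\sum_{n\ge1}\nu^{-n}D_n\Big\|\le\frac K{|\nu|}.
\end{equation}
\end{lemma}
\begin{proof}
The operator $J_1+J_3-2J_1J_3=\frac12(\Id-(2J_1-\Id)(2J_3-\Id))$ is the
complement of a two-operator Douglas--Rachford operator, and it is
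nonexpansive in the usual norm. Hence
\begin{equation}\label{e:semi}
|[Sw,w']|\le|w|_0|w'|_0,\qquad\text{where }|w|_0^2=|w|^2-\norm{\Theta w}^2.
\end{equation}
So $\norm S\le1$, and the eigenvalue criterion follows from
\eqref{e:split}. Clearly $\norm\Theta\le1$. Also
$\norm\Gamma^2=\norm{\Gamma J_2\Gamma^*}\le Krg\le K\sqrt r$, which bounds
$D_n$.

Consider a maximal segment of $\Omega$ parallel to $e_2$, labelled
$1,\dots,n$. There $\Theta^\dagger=J_2\Theta^*$ sends the unit vector at
level $t$ to $u=\sqrt r(j_n(\cdot,t+1)-j_n(\cdot,t))$. Since
$n\theta\ge1/K$, formula \eqref{e:jn} gives
\[
|u(k)|\le Kr^{-1/2}q^{|k-t|},\qquad
|u(k+1)-u(k)|\le Kr^{-1}q^{|k-t|}\quad\text{(the latter for $k\ne t$)}.
\]
Thus $\norm{\Gamma\Theta^\dagger}\le K$ and
$|\Theta^\dagger f|_0\le Kr^{-1/4}\norm f$. By \eqref{e:semi},
$\norm{S\Theta^\dagger}$ and $\norm{\Theta S}$ are at most $Kr^{-1/4}$.
It follows that
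\[
\Gamma(\nu-S)^{-1}\Theta^\dagger
=\nu^{-1}\big(\Gamma\Theta^\dagger+\Gamma(\nu-S)^{-1}S\Theta^\dagger\big)
\]
has norm at most $K/|\nu|$. The same holds for
$\Theta(\nu-S)^{-1}\Gamma^\dagger$ and $\Theta(\nu-S)^{-1}\Theta^\dagger$.
Now \eqref{e:F} results from the Neumann series and the identity
$\Theta J_i=\hat J_i\Theta-\Delta_i\Gamma$, where $\hat J_i$ acts at level
$t$ as $J_i^{t+1}+J_i^t(\Id-E_t)$ and has norm at most $2$.
\end{proof}

\begin{proposition}\label{p:large}
Fix $d\in\{1,2,3\}$ and $p\ge1$, and set $\epsilon=1/(15p+15)$. Consider a
sequence of grids with $r\to\infty$ and $m\ge\sqrt r$. Suppose there are
operators $D$ of rank at most $p$ such that
\[
\norm{D_n}\le1/r\ \ (n<d),\qquad\norm{D_d-D}\le1/r,\qquad
c:=\rho(D)\ge r^{-\epsilon}.
\]
Then $\rho(N)\sim(c\sqrt r)^{1/d}$.
\end{proposition}
\begin{proof}
Put $z=\nu^d/\sqrt r$ and suppose that $|z|\ge c/2$. Eventually
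$|\nu|\ge r^{1/7}$, and \eqref{e:F} gives
$\norm{F(\nu)-D/z}\le Kr^{-1/7}/c$. Fix $\delta>0$ and suppose also that
$z$ has distance at least $\delta c$ from the spectrum of $D$.
Triangularizing $D$ on the sum of the ranges of $D$ and $D^*$ shows that
$\norm{(\Id-D/z)^{-1}}=O(c^{-2p})$. Since $(2p+1)\epsilon<1/7$, every
convex combination of $\Id-F(\nu)$ and $\Id-D/z$ is then invertible for
large $r$. In particular, $\rho(N)^d\le(1+\delta)c\sqrt r$ eventually.

Now let $0<\eta<1/2$ and $\delta=\eta/(2p+2)$. Choose
$c'\in[(1-\eta)c,c)$ at distance at least $\delta c$ from the moduli of
all eigenvalues of $D$. The functions $\det(\Id-F(\nu))$ and
$\det(\Id-D/z)$ are analytic for $|\nu|^d\ge c'\sqrt r$, equal $1$ at
infinity, and are homotopic without zeros on the boundary circle. By the
argument principle they have equally many zeros outside it. The second has
at least one. Hence $\rho(N)^d\ge(1-\eta)c\sqrt r$.
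\end{proof}

\section{The Douglas--Rachford algorithm on polycubes}\label{s:main}

Given a vertex $v$, choose coordinates in which it lies between $0$ and
$1$ on each axis. Let $D_n^v$ be the operator $D_n$ formed on the cone
$\Omega_v$ with $\II=\{0\}$.

\begin{lemma}\label{l:loc}
Let $n\le3$, and let $1_v$ be the indicator of the $m/4$-neighbourhood of
$v$. Then $D_n^v-1_vD_n^v1_v$ and $D_n-\sum_v1_vD_n^v1_v$ are negligible,
where the sum runs over the vertices at the levels in $\II$.
\end{lemma}
\begin{proof}
By \eqref{e:S}, $D_n$ is a sum of boundedly many products of resolvents
and nearest-neighbour operators, with coefficients bounded by powers of
$r$. Expand an entry as a sum over chains of grid points. A chain has
boundedly many steps, and it begins and ends at levels in $\II$. By
Fact~\ref{f:green}(ii), chains containing a step longer than a small fixed
fraction of $m$ contribute negligibly.

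By the same fact, the kernel of $\Delta_i$ is negligible unless its
arguments lie within such a distance of a plane that separates cells and
is orthogonal to $e_i$. Indeed, elsewhere both resolvents in $\Delta_i$
are negligibly close to the resolvent on $\ZZ$. Both $\Delta_1$ and
$\Delta_3$ occur in $D_n$, so every remaining chain stays within $m/4$ of
a single vertex. There the resolvent kernels of $\Omega$ and $\Omega_v$
differ negligibly, by the maximum principle. The same argument applies to
$D_n^v$.
\end{proof}

Call a quadrant of the $(k_1,k_3)$-plane \emph{full}, \emph{half} or
\emph{empty} if it belongs to both, exactly one, or neither of the slices
$\Sigma_0,\Sigma_1$ of $\Omega_v$. The vertex is critical exactly when a
full and a half quadrant are adjacent in direction $1$, and a full and a
half quadrant are adjacent in direction $3$. Counting full quadrants
leaves four types.
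\[
\begin{array}{c|l|c|c|c}
\text{type}&\text{quadrants}&d&c&(c\sqrt r)^{1/d}\\\hline
\text{I}&\text{two opposite ones full, the others half}&1&2^{-4}&r^{1/2}/16\\
\text{II}&\text{exactly one full, both its neighbours half}&1&2^{-5}&r^{1/2}/32\\
\text{III}&\text{three full, one half}&2&2^{-10}&r^{1/4}/32\\
\text{IV}&\text{two opposite ones full, one half, one empty}&3&2^{-17}&2^{-17/3}r^{1/6}
\end{array}
\]

\begin{lemma}\label{l:cone}
For $n\le3$, the rank of $D_n^v$ is at most $K$. If $v$ is noncritical,
then $D_n^v=0$. If $v$ is critical, with $d$ and $c$ as in the table, then
$D_n^v=0$ for $n<d$, and $\rho(D_d^v)\to c$ as $r\to\infty$.
\end{lemma}
\begin{proof}
Use the reflections $k\mapsto1-k$ to identify $\ell^2(\ZZ^2)$ with
$\ell^2\otimes\ell^2\otimes\mathbb C^4$, where $\mathbb C^4$ has a basis
$(e_a)$ indexed by the quadrants. By Fact~\ref{f:green}(i), the resolvent
on $\ZZ$ has diagonal blocks $j+q\Pi$ and off-diagonal blocks $\Pi$. Hence
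\[
\Delta_1=\Pi\otimes\Id\otimes p_1,\qquad\Delta_3=\Id\otimes\Pi\otimes p_3.
\]
Here $p_ie_a=\pm(e_{a'}+qe_a)$ if $a$ is full and its neighbour $a'$ in
direction $i$ is half, with the plus sign when $a'\subseteq\Sigma_0$.
Otherwise $p_ie_a=0$. At a noncritical vertex, $p_1=0$ or $p_3=0$.
The operator $\Gamma S^{n-1}\Gamma^\dagger$ is a sum of boundedly many
Kronecker products $Z\otimes Z'\otimes Z''$. Each contributes to $D_n^v$ a
multiple of $Z\Pi\otimes\Pi Z'\otimes p_3Z''p_1^*$, which proves the rank
bound.

Put $\gamma(t)=\sqrt g\,q^{|t|}$. Then $[\gamma,\gamma]=1$,
$\norm\gamma^2\to1/2$, and $(\Gamma^\dagger f)_t=\sqrt{rg}\,\gamma(t)E_0f$.
In particular, $D_1^v=g\sqrt r\,\Pi\otimes\Pi\otimes p_3p_1^*$. Note that
$g\sqrt r\to1/2$ and $\rho(\Pi\otimes\Pi)\to1/16$.

\emph{Types I and II.} On the full quadrants, $p_1^*p_3$ equals
$\left(\begin{smallmatrix}\pm q^2&1\\1&\pm q^2\end{smallmatrix}\right)$,
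with equal signs, and $(\pm q^2)$, respectively. The spectral radii tend
to $2$ and $1$. This gives the limits $2^{-4}$ and $2^{-5}$.

For the other two types, let $o$ be the half quadrant, and let $a$ and $b$
be its neighbours in directions $1$ and $3$. Then $p_3p_1^*=0$, so
$D_1^v=0$, while $p_1^*p_3=e_ae_b^*$. Set
$(\Phi_a)_t=\gamma(t)\,\phi\otimes\phi\otimes e_a$, and define $\Phi_b$
likewise. Permuting factors cyclically, we see that the only possible
nonzero eigenvalue of $D_n^v$ is
\begin{equation}\label{e:eig}
g\sqrt r\,[S^{n-1}\Phi_a,\Phi_b].
\end{equation}
The quadrants $a$ and $b$ are opposite. In \eqref{e:S}, only the product
$J_1J_3$ can lead from $a$ to $b$, and it passes through the quadrant
opposite to $o$.

\emph{Type III.} That quadrant is full, so the block of $J_1J_3$ from $a$
to $b$ is $\Pi\otimes\Pi$ at every level. Thus
\[
[S\Phi_a,\Phi_b]=\norm\phi^8\Big(-2\norm\gamma^2
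+r\sum_{t\ne0}|\gamma(t+1)-\gamma(t)|^2\Big)
\to2^{-8}\big(-1+\tfrac12\big).
\]
So \eqref{e:eig} with $n=2$ tends to $-2^{-10}$.

\emph{Type IV.} That quadrant is empty, so the block of $S$ from $a$ to
$b$ vanishes and $D_2^v=0$. The block of $S^2$ from $a$ to $b$ factors
through $o$. Above $o$ the levels form a half-line, which we label
$k\ge1$, and on it $\gamma=q^{\pm1/2}\phi$. Extend the formula for $\phi$
to $k=0$. Summation by parts yields
\[
r\sum_{k\ge1}(\phi(k+1)-\phi(k))(w_{k+1}-w_k)
=-\sum_{k\ge1}\phi(k)w_k+r(\phi(0)-\phi(1))w_1.
\]
For $w$ supported above $o$ we have $\sqrt r\norm{w_1}\le|w|$, so the last
term is $O(r^{-1/4})|w|$.

From $a$ to $o$, the blocks of $J_1$, $J_3$ and $J_1J_3$ are
$\Pi\otimes\Id$, $0$ and $\Pi\otimes j$. From $o$ to $b$, they are $0$,
$\Id\otimes\Pi$ and $j\otimes\Pi$. Put $\xi=(\Id-3j)\phi$, and order
tensor factors as $k_1,k_2,k_3$. For $w$ supported above $o$, \eqref{e:S}
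becomes
\begin{align*}
[S\Phi_a,w]&=\norm\phi^2\innp{\phi\otimes\phi\otimes\xi,w}+O(r^{-1/4})|w|,\\
[Sw,\Phi_b]&=\norm\phi^2\innp{w,\xi\otimes\phi\otimes\phi}+O(r^{-1/4})|w|.
\end{align*}
The first line says that the part of $S\Phi_a$ above $o$ is
$\norm\phi^2\,\phi\otimes j\phi\otimes\xi$, up to $O(r^{-1/4})$ in the norm
$|\cdot|$. Insert this in the second line. By Fact~\ref{f:green}(iii),
$\innp{\xi,\phi}\to\frac14-\frac3{16}=\frac1{16}$, and so
\[
[S^2\Phi_a,\Phi_b]=\norm\phi^4\innp{j\phi,\phi}\innp{\xi,\phi}^2
+O(r^{-1/4})\to2^{-16}.
\]
Hence \eqref{e:eig} with $n=3$ tends to $2^{-17}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
For every polycube $\PP$ and every $\omega>0$ there exists $K_0$ such that
the following hold.
\begin{enumerate}[(i)]
\item Suppose that $\PP$ has no critical vertex and that $\omega<2$.
Whenever \eqref{e:range} holds, $(T^ny)_n$ converges linearly to the
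solution of \eqref{e:prob} for every $y$.
\item Suppose that $\PP$ has a critical vertex. Take $d$ and $c$ from the
first row of the table that occurs in $\PP$. Then
\[
\rho(L)\sim\omega\,(c\sqrt r)^{1/d}\qquad\text{as }r\to\infty,
\]
uniformly over all grids satisfying \eqref{e:range}. In particular, for
large $r$ the iterates are unbounded for almost every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): This follows from Theorem~\ref{t:conv}.
(ii): Take any sequence of such grids with $r\to\infty$, and put
$D=\sum_v1_vD_d^v1_v$. This is an orthogonal direct sum of bounded rank.
Its summands differ negligibly from the operators $D_d^v$, which have
bounded rank and norm. So $\rho(D)\to c$ by Lemma~\ref{l:cone}. By
Lemmas~\ref{l:loc} and~\ref{l:cone}, the remaining hypotheses of
Proposition~\ref{p:large} hold when $K_0$ is large. Finally,
$|\rho(L)-\omega\rho(N)|\le1$.
\end{proof}

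\begin{corollary}
Let $0<\omega<2$. Then the following are equivalent.
\begin{enumerate}[(i)]
\item For each $r>0$, the algorithm converges from every starting point on
all sufficiently fine grids.
\item With $r=m$, that is, $\tau\approx h$, the algorithm converges from
every starting point on all sufficiently fine grids.
\item No re-entrant edge of $\PP$ parallel to $e_1$ meets one parallel to
$e_3$.
\end{enumerate}
\end{corollary}

\begin{remark}
The value $\omega=2$ gives the second-order scheme of \cite{D62,DG}.
Theorem~\ref{t:main}(ii) includes it, but our proof of (i) needs
$\omega<2$. Our grids include the cell-centred grid on every polycube.
A grid with nodes on the faces may contain exceptional layers of
thickness one, and it is then not covered.
\end{remark}

\section{Examples}\label{s:ex}

\begin{example}[\bf the Fichera corner]
Let $\PP$ be a $2\times2\times2$ block with one cube removed. In every
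order of the three sweeps, $\rho(L)\sim\omega r^{1/4}/32$ as $r\to\infty$
under \eqref{e:range}. This applies to the standard grid of width
$1/(m+1)$ on $(-1,1)^3\smallsetminus[0,1)^3$.
\end{example}
\begin{proof}
The centre is the only critical vertex, and it has type III. The standard
grid has intervals of $m$ and $m+1$ points.
\end{proof}

\begin{example}[\bf the order of the sweeps matters]
Let $\PP$ be a horizontal $3\times3$ slab with one cube on top of its
centre, and let $0<\omega<2$. If the vertical direction is swept first or
last, then the algorithm converges for all $r$ and $m$. If it is swept
second, then $\rho(L)\sim\omega\sqrt r/32$ under \eqref{e:range}.
\end{example}
\begin{proof}
No re-entrant edge is vertical, so in the first case $\Lambda_1$ or
$\Lambda_3$ is empty. Then Lemma~\ref{l:energy}, for $Y$ or for $Y^*$, has
no error term and needs no restriction on $r$ or $m$. It shows that
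$Y-\Id$ is nonsingular. In the second case the critical vertices are the
four lower corners of the top cube, and they have type II.
\end{proof}

The last example shows that the range \eqref{e:range} cannot be enlarged
in general.

\begin{example}[\bf the logarithm is needed]
Let $\PP$ consist of the eight cubes with
\begin{align*}
a_2=0,&\quad(a_1,a_3)\in\{(0,0),(1,0),(2,0),(0,1),(0,2)\},\\
a_2=1,&\quad(a_1,a_3)\in\{(0,0),(1,0),(0,1)\}.
\end{align*}
Let all intervals have $m$ points, and let $0<\omega<2$. No two of the
$A_i$ commute, yet the algorithm converges under \eqref{e:range}. However,
there is $c_0>0$ such that $\rho(L)\to\infty$ as $r\to\infty$ with
$\sqrt r\le m\le c_0\sqrt r\log r$.
\end{example}
\begin{proof}
There are re-entrant edges in all three directions, but no critical
vertex. This proves the first assertion. Only the middle level in $\II$
has $E_t\ne0$. Put $P=1_{[1,m]}$ and $Z=(j_{3m}-j_{2m})1_{[1,2m]}$. By the
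resolvent identity, $Z$ has rank one. We have $\Delta_1=Z\otimes P$ and
$\Delta_3=P\otimes Z$, so
\[
D_1=\sqrt r\,j_{2m}(m,m)\,(PZ^*\otimes ZP)
\]
has rank one. By \eqref{e:jn}, $\sqrt r\,j_{2m}(m,m)\ge1/K$ and
\[
\tr(ZP)=2g\big(\coth((2m+1)\theta)-\coth((3m+1)\theta)\big)
\sum_{k=1}^m\sinh^2(k\theta)\ge e^{-Km/\sqrt r}.
\]
Hence $\rho(D_1)\ge r^{-1/30}$ if $c_0$ is small and $r$ is large. Apply
Proposition~\ref{p:large} with $d=p=1$ and $D=D_1$.
\end{proof}

\section*{Appendix}

In our notation, one step of the three-variable scheme of \cite{DR}
consists of the sweeps
\begin{align*}
y'-y_n+A_1y'+A_2y_n+A_3y_n&=b,\\
y''-y'+A_2(y''-y_n)&=0,\\
y_{n+1}-y''+A_3(y_{n+1}-y_n)&=0.
\end{align*}
Each sweep requires only tridiagonal solves. The three equations are
equivalent to
\[
y'-y_n=J_1(b-Ay_n),\qquad y''-y_n=J_2(y'-y_n),\qquad
y_{n+1}-y_n=J_3(y''-y_n),
\]
which is \eqref{e:T} with $\omega=1$. Setting $A_2=0$ and
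$x_n=(\Id+A_3)y_n$ gives the Lions--Mercier iteration for the pair
$(A_3,A_1-b)$, as in the appendix of \cite{BLM}.

\end{document}
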